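# Minimax rates for monotone and convex regression over Besov balls

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when monotonicity or convexity improves the optimal rate for estimating a smooth regression function. The function is bounded, depends on $d$ variables and lies in a Besov ball $B^s_{p,q}$ with $p,q\ge1$. It is observed with Gaussian errors at uniform random points, and the error is measured in $L_u$, $1\le u\le\infty$, on an interior cube. We find the minimax exponent for all values of these parameters. Outside a few critical surfaces we find the exact order, logarithmic factor included, and determine when the constraint improves it. The gain is either a power of the sample size or the removal of the logarithm of the sparse zone. For some parameters the two assumptions together give a polynomially faster rate than either one alone. This can happen under $L_2$ loss and, for convexity, with $s>2$. For finite $u$ and smoothness below the order of the wavelet used, one estimator attains the exact orders without knowledge of the ball.

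*Key words and phrases:* Adaptive estimation; Besov spaces; Convex regression; Isotonic regression; Minimax rates; Wavelets.

*AMS subject classifications:* Primary 62G08; secondary 62C20, 62G20.

## 1 Introduction

A dose-response surface or a cost function is usually believed to have both a shape, such as monotonicity or convexity, and some smoothness. Many estimators use the two properties together; see Mammen, Marron, Turlach and Wand [19]. Antoniadis, Bigot and Gijbels [1] impose monotonicity on wavelet soft thresholding. They state that on the univariate Besov ball $B^s_{1,1}$, $s>1/2$, their estimator keeps the rate of the unconstrained one. Such a statement says that the constraint does no harm. It leaves open whether the unconstrained rate is the right target, and that is the question studied here.

Each assumption is well understood by itself. Besov balls have a dense zone, with rate $n^{-s/(2s+d)}$, and a sparse zone, where the rate is slower and carries a logarithm; see Donoho, Johnstone, Kerkyacharian and Picard [9], Lepski, Mammen and Spokoiny [18] and Goldenshluger and Lepski [12]. For monotone functions we refer to Zhang [21], Han, Wang, Chatterjee and Samworth [14] and Deng and Zhang [6], and for convex functions to Han and Wellner [15].

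When both are assumed, the usual view, which goes back to Kiefer [16], is that the shape restriction leaves the rate unchanged. Its recognized benefit is adaptation, as in Dümbgen [10], Cator [5], Cai, Low and Xia [4] and Kwon and Kwon [17]. We know of no earlier determination of the global minimax rates on the intersection of either cone with a general Besov ball.

We obtain these rates in every dimension, for bounded functions, uniform design, Gaussian errors and interior $L_u$ loss. Theorem 4.1 gives the exponent for all parameters, and the exact order off the critical surfaces. It shows two effects.

* The constraint and the Besov norm limit local irregularity in different ways. Where the two limits cross, a new zone appears, with a rate polynomially faster than under either assumption alone.
* Let $m=1$ for monotonicity and $m=2$ for convexity. Under the constraint, a singularity of order below $m$ can be located at no cost. The logarithm of the sparse zone therefore survives only when $s-d/p\ge m$.

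Theorem 4.2 shows that, for finite $u$, neither gain is lost through adaptation.

Our estimator borrows several ideas. Its upper and lower local means are multivariate versions of those in [4]. They are combined by the intersection rule of Goldenshluger and Nemirovski [13]. The thresholds are selected by pairwise comparisons in the manner of Devroye and Lugosi [8] and Goldenshluger and Lepski [11]. Our volume estimate for convex functions is a functional version of the bound on Macbeath regions of Arya, Arya, da Fonseca and Mount [2], and like theirs it rests on polarity. It produces the integrability index $d$, which Bonito et al. [3] also found in the noiseless recovery of convex functions.

Section 2 describes the estimator and Section 3 the choice of its thresholds. The rates are stated in Section 4 and illustrated in Section 5. Section 6 discusses limitations. Standard tools are collected in Appendix A and the proofs in Appendix B.

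## 2 Description of the estimator

Let $\Omega=(-1,2)^d$ and $I=[0,1]^d$. We write $|A|$ for the volume of a set and $\|\cdot\|_u$ for the norm of $L_u(I)$. Sets such as $\{|g-f|>h\}$ are subsets of $I$. The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on the fixed parameters of the model, the class, the loss and the wavelet. The sample size $n$ is taken large.

We observe
$$Y_j=f(X_j)+\sigma\epsilon_j,\qquad j=1,\dots,n,\tag{2.1}$$
where the $X_j$ are uniform on $\Omega$, the $\epsilon_j$ are standard normal, all are independent, and $\sigma>0$. Let $\mathcal K_1$ be the set of functions $f:\Omega\to[-1,1]$ that are nondecreasing in each variable. Let $\mathcal K_2$ be the set of convex functions $f:\Omega\to[-1,1]$. We fix $m\in\{1,2\}$ and assume $f\in\mathcal K_m$. An integral $\int f\varphi$ is estimated by
$$Z(\varphi)=\frac{|\Omega|}{n}\sum_jY_j\varphi(X_j).$$

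**Windows.** The constraint brackets $f(x)$ between local means over sets that we call windows.

* For $m=1$, the windows are the cubes $E=(-t,t)^d$, $t=1,\frac12,\frac14,\dots$, and $f_E^\pm(x)$ is the mean of $f$ over $x\pm(0,t)^d$.
* For $m=2$, the windows form a maximal family of open centred ellipsoids in which no two distinct members satisfy both $E\subset2E'$ and $E'\subset2E$. Here $f_E^+(x)$ is the mean of $f$ over $x+E$, and $f_E^-=2f^+_{E/2}-f_E^+$.

At $x\in I$ we use only windows with $x+E\subset\Omega$. Finitely many of them exceed any given positive volume (Appendix A). In both cases
$$f_E^-(x)\le f(x)\le f_E^+(x).\tag{2.2}$$
For $m=2$ this follows from Jensen's inequality and from $2f(x+y/2)\le f(x)+f(x+y)$. Put $D_E=f_E^+-f_E^-$, and let $\hat f_E^\pm$ be the estimates of $f_E^\pm$ given by $Z$.

**Wavelet projections.** Take a bounded, compactly supported tensor product scaling function whose projection kernel reproduces polynomials of degree less than an integer $\bar s$. For $w\le1$, let $K_w(x,y)$ be the projection kernel at the coarsest level at which it vanishes for $|x-y|_\infty\ge w$. For $w>1$, put $K_w=0$. Write $P_wf(x)=\int K_w(x,y)f(y)\,dy$.

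**The local rule.** Given an accuracy $h\in(0,1]$ and a threshold $\lambda\ge1$, let $w=(\lambda/(nh^2))^{1/d}$. Among the windows with
$$|E|\ge w^d,\qquad \hat f_E^+(x)-\hat f_E^-(x)\le3h,$$
select one of largest volume, breaking ties in a fixed order, and set $T_{h,\lambda}(x)=\hat f_E^+(x)$. If there is no such window, set $T_{h,\lambda}(x)=Z(K_w(x,\cdot))$.

Let $v_h(x)$ be the largest volume of a window with $D_E(x)\le h$, or $0$ if there is none. The sets
$$A(h,w)=\{v_h<w^d\},\qquad B(h,w)=\{|P_wf-f|>h\}$$
are the places where shape and smoothness, respectively, do not deliver accuracy $h$.

**Proposition 2.1** *For $f\in\mathcal K_m$, $x\in I$ and $w=(\lambda/(nh^2))^{1/d}$,*
$$\mathbb P\big(|T_{h,\lambda}(x)-f(x)|>8h\big)\le 1_{A(h,w)\cap B(h,w)}(x)+C\exp\big(-c\max\{\lambda,nh^2v_h(x)\}\big),$$
*where $c$ and $C$ depend only on $d$, $\sigma$ and the wavelet.*

**Combining accuracies.** Let $h_i=2^{-i}$, $w_i=(nh_i^2)^{-1/d}$ and $N=\lfloor\frac12\log_2n\rfloor$. Given functions $g_1,\dots,g_N$, put $J_0=[-1,1]$ and $J_i=[g_i(x)-8h_i,\ g_i(x)+8h_i]$. Define $\mathcal M(g_1,\dots,g_N)(x)$ as the midpoint of the last nonempty intersection $J_0\cap\dots\cap J_i$.

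If $f(x)\in J_l$ for all $l\le i$, the error at $x$ is at most $16h_i$. Considering the first interval that misses $f(x)$ gives, for $u<\infty$,
$$\|\mathcal M(g_1,\dots,g_N)-f\|_u^u\lesssim n^{-u/2}+\sum_{i=1}^Nh_i^u\,\big|\{|g_i-f|>8h_i\}\big|.\tag{2.3}$$

## 3 Data-driven choice of the thresholds

A threshold of order $\log n$ is safe but costs a logarithm. To avoid it, the threshold must be bounded near the accuracy that dominates the risk, and this accuracy is unknown. We therefore form the candidates
$$\hat f_k=\mathcal M\big(T_{h_1,\lambda_{1k}},\dots,T_{h_N,\lambda_{Nk}}\big),\qquad k=0,\dots,N,$$
where $\lambda_{i0}=\Lambda\log n$ for a constant $\Lambda$, and $\lambda_{ik}=(1+|i-k|)^2$ for $k\ge1$.

We split the sample into two halves and, to lighten the notation, give each half size $n$. The candidates use the first half. The symbols $Z'$ and $\mathbb E'$ refer to the second.

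Call the level $i$ *high* if $h_i>n^{-m/(2m+d)}\log^2n$, and *low* otherwise. Define penalties as follows.

* On high levels, $\pi_{i0}=\log^2n$ and $\pi_{ik}=|i-k|$ for $k\ge1$.
* On low levels, $\pi_{i0}=0$ and $\pi_{ik}=\log^2n$ for $k\ge1$.

At level $i$, with $h=h_i$, let $\varphi_{kk'}=\operatorname{sign}(\hat f_k-\hat f_{k'})\,1_{\{|\hat f_k-\hat f_{k'}|>5h\}}$. Let $\hat k_i$ minimize
$$\operatorname{crit}(k)=\max_{k'}\Big[\int\hat f_k\varphi_{kk'}-Z'(\varphi_{kk'})-2h\|\varphi_{kk'}\|_1-\frac{\pi_{ik'}}{nh}\Big]_++\frac{\pi_{ik}}{nh}.$$
The final estimator is $\hat f=\mathcal M(\hat f_{\hat k_1},\dots,\hat f_{\hat k_N})$.

**Proposition 3.1** *For every level $i$ and every $k$,*
$$\mathbb E'\big|\{|\hat f_{\hat k_i}-f|>8h_i\}\big|\lesssim\frac1{h_i}\int_I(|\hat f_k-f|-h_i)_++w_i^d\pi_{ik}+Q_i,$$
*where*
$$Q_i=\sum_{k'\ne k''}\min\Big\{w_i^de^{-c(\pi_{ik'}+\pi_{ik''})},\ \big(w_i^d\|\varphi_{k'k''}\|_1\big)^{1/2}\Big\}.$$

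To obtain an estimate that satisfies the constraint, replace $\hat f$ by an element of $\mathcal K_m$ that is closest to it in $L_u(I)$ up to $1/n$. The error becomes at most $2\|\hat f-f\|_u+1/n$, so no rate is affected.

## 4 Asymptotic properties

Let $s>0$, $1\le p,q,u\le\infty$ and $L>0$. Let $\omega_r(f,t)_p$ be the modulus of smoothness in $L_p(\Omega)$ of order $r=\lfloor s\rfloor+1$. Define $\mathcal F_0$ as the set of $f:\Omega\to[-1,1]$ with
$$\big\|t^{-s}\omega_r(f,t)_p\big\|_{L_q((0,1),\,dt/t)}\le L.$$
Put $\mathcal F_m=\mathcal F_0\cap\mathcal K_m$ and
$$R_n(\mathcal F)=\inf_{\tilde f}\sup_{f\in\mathcal F}\mathbb E\|\tilde f-f\|_u.$$

With $p_1=1$ and $p_2=d$, define
$$\alpha_0=\max\{m-1,\ s-d/p\},\qquad \gamma(\alpha)=\max\{0,\ p_m(m-\alpha),\ p(s-\alpha)\},$$
where the last entry is omitted if $p=\infty$, and
$$\rho=\min_{\alpha\ge\alpha_0}\frac{\alpha+\gamma(\alpha)/u}{2\alpha+d}.\tag{4.1}$$

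The formula can be read as follows. A bump of width $w$ and height $w^\alpha$ is at the limit of detection when $w=n^{-1/(2\alpha+d)}$. The class admits such bumps only for $\alpha\ge\alpha_0$, and they can fill a volume of order $w^{\gamma(\alpha)}$.

We have $0\le\gamma\le d$ on $[\alpha_0,\infty)$ and $\rho<1/2$. The ratio in (4.1) is monotone on each affine piece of $\gamma$, and increasing on the last one. It is therefore minimized at a point $\alpha_*$ that is either $\alpha_0$ or a breakpoint of $\gamma$. The exact order is obtained under two conditions.

* **(C1)** $u\ne p_m(1+2m/d)$ and $u\ne p(1+2s/d)$. In particular, $p$ and $u$ are not both infinite.
* **(C2)** If $\alpha_*=m-1$ and $q<\infty$, then $s\ne m-1+p_m/p$ and $s\ne m-1+d/p$.

Under (C1) the minimizer $\alpha_*$ is unique. Put
$$\ell_n=\begin{cases}\log n&\text{if }s-d/p\ge m\text{ and }u>p(1+2s/d),\\ 1&\text{otherwise.}\end{cases}$$
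Under (C1), the first case occurs exactly when $\alpha_*\ge m$ and $\gamma(\alpha_*)>0$.

**Theorem 4.1** *In model (2.1), let $m\in\{1,2\}$, $d\ge1$, $s>0$, $1\le p,q,u\le\infty$ and $L>0$. Then $R_n(\mathcal F_m)=n^{-\rho+o(1)}$. If (C1) and (C2) hold, then*
$$R_n(\mathcal F_m)\asymp(\ell_n/n)^{\rho}.$$

The estimator of Section 3 does not depend on $s,p,q$ or $L$, and it attains this order.

**Theorem 4.2** *Let $1\le u<\infty$, and let $\Lambda$ be large enough in terms of $u$, $d$, $\sigma$ and the wavelet. For all $0<s<\bar s$, $1\le p,q\le\infty$ and $L>0$ such that (C1) holds,*
$$\sup_{f\in\mathcal F_m}\mathbb E\|\hat f-f\|_u\lesssim(\ell_n/n)^\rho.$$

Without the constraint, the least favourable regularity and the rate take their classical form:
$$\begin{array}{lll}
\alpha^\circ=s,& R_n(\mathcal F_0)\asymp n^{-s/(2s+d)},&\text{if }u<p(1+2s/d),\\[2pt]
\alpha^\circ=(s-d/p)_+,& R_n(\mathcal F_0)\asymp\big(\tfrac{\log n}n\big)^{\frac{\alpha^\circ+p(s-\alpha^\circ)/u}{2\alpha^\circ+d}},&\text{if }u>p(1+2s/d).
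\end{array}\tag{4.2}$$

**Corollary 4.3** *Assume (C1) and (C2), and that $u<\infty$ or $s>d/p$. If $\alpha^\circ\ge m$, then $R_n(\mathcal F_m)\asymp R_n(\mathcal F_0)$. If $\alpha^\circ<m$, then $R_n(\mathcal F_m)/R_n(\mathcal F_0)\to0$.*

All these statements are proved in Appendix B.

## 5 Some examples

Every $f\in\mathcal K_m$ has uniformly bounded variation along lines. Hence $\mathcal F_m=\mathcal K_m$ when $p=1$, $s<1$ and $L$ is large, and Theorem 4.1 also gives the rate under the constraint alone. Table 1 compares the three problems.

| Constraint | $d$ | $s$ | $p$ | $u$ | Smoothness only | Shape only | Both |
|---|---|---|---|---|---|---|---|
| monotone | 1 | 3/2 | 1 | $\infty$ | $(\log n/n)^{1/4}$ | $1$ | $n^{-1/4}$ |
| monotone | 3 | 3/4 | $\infty$ | 2 | $n^{-1/6}$ | $n^{-1/6}$ | $n^{-7/36}$ |
| convex | 2 | 5/2 | 1 | 4 | $(\log n/n)^{1/3}$ | $n^{-1/3}$ | $n^{-7/20}$ |
| convex | 10 | 3 | 1 | 2 | $(\log n/n)^{3/20}$ | $n^{-1/7}$ | $n^{-11/62}$ |

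Table 1: *Exact orders of the minimax risk, for any $q$.*

The first row concerns a class used in [1], on which monotonicity removes the logarithm from the uniform rate. In the last two rows the smoothness exceeds the order of the constraint, and the constraint still improves the exponent. There $\alpha_*=(2d-ps)/(d-p)$ is the point where the two lines defining $\gamma$ cross.

In the setting of [1] itself, namely $m=d=p=q=1$, $u=2$ and $s>1/2$, we get $\rho=\max\{1/3,\ s/(2s+1)\}$. So for that loss the unconstrained rate is the right target precisely when $s\ge1$.

## 6 Concluding Remarks

The rates for $m=2$ also hold when monotonicity and convexity are imposed together. Indeed, the convex functions in our lower bound are uniformly Lipschitz, so adding one linear function and rescaling makes them monotone.

The results have some limits. The design density is known. The loss is taken away from the boundary, whose geometry is known to affect convex regression [15]. Where (C1) or (C2) fails we determine the exponent but not the logarithmic factor. Adaptation is proved only for finite $u$. Finally, our estimator is designed for the theory, and we make no claim that the penalized estimator of [1] attains these rates.

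## Appendix A

**• Deviations.** Suppose $|f|\le1$, $|\varphi|\le C_0/v$, and $\varphi$ vanishes outside a subset of $\Omega$ of volume $C_0v$. Bernstein's inequality gives the tail bound $2\exp(-cnv\min\{t^2,t\})$. In particular,
$$\mathbb P\Big(\Big|Z(\varphi)-\int f\varphi\Big|>t\Big)\le2e^{-cnvht}\qquad(0<h\le1,\ t\ge h).\tag{A.1}$$

**• Moduli of smoothness** (see [7] and its references). On a cube, all orders $r>s$ give equivalent Besov norms. Thus, for bounded $f$, the bound $\omega_r(f,t)_\nu\lesssim t^\beta$ with $0<\beta<\min\{r,m\}$ implies $\omega_m(f,t)_\nu\lesssim t^\beta$. For $\beta\ge m$, Marchaud's inequality gives $\omega_m(f,t)_\nu\lesssim t^m\log(2/t)$. By embedding or by boundedness, every $f\in\mathcal F_0$ has $\omega_r(f,t)_\infty\lesssim t^{(s-d/p)_+}$.

Whitney's theorem on small cubes yields, for $1\le\nu\le\infty$, $r\le\bar s$ and $w,t\le1$,
$$\|P_wf-f\|_\nu\lesssim\omega_r(f,w)_\nu,\qquad \|g\|_\infty\lesssim\omega_r(g,t)_{L_\infty(I)}+t^{-d/\nu}\|g\|_\nu.\tag{A.2}$$

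**• Ellipsoids.** By John's theorem, a convex body lies between $\xi_0+K$ and $\xi_0+dK$ for some centred ellipsoid $K$, with $\xi_0=0$ if the body is symmetric. The polar $K^\circ$ satisfies $|K||K^\circ|\asymp1$.

Let $E_0$ be an open centred ellipsoid. By maximality, some window for $m=2$ lies between $E_0/4$ and $E_0$. Moreover, at most $(3b/a)^{d^2}$ windows lie between $aE_0$ and $bE_0$. To see this, choose coordinates in which $E_0$ is the unit ball. Each such window is the image of $E_0$ under a symmetric matrix with eigenvalues in $[a,b]$. Matrices of distinct windows are more than $a$ apart in operator norm, and a packing bound applies.

**• Testing** (Assouad's and Fano's lemmas, see [20]). Let laws be indexed by $\tau\in\{1,\dots,G\}^M$ with $G\ge2$. Suppose that any two which differ in one coordinate have Kullback divergence at most $c_0\log G$, with $c_0$ a small absolute constant. Then every estimator of $\tau$ has, for some $\tau$, an expected number of wrong coordinates of at least $cM$.

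## Appendix B. Proofs

**Proof of Proposition 2.1.** Fix $x$ and put $V=\max\{w^d,v_h(x)\}$. Call a window *eligible* if $|E|\ge V$. For such a window put
$$t_E=\max\{h,D_E/4\},\qquad W_E=\frac{|E|\,t_E}{Vh}\ge1.$$
We first show that, for $b\ge1$, at most $Cb^C$ eligible windows have $W_E\le b$. This is clear for $m=1$.

For $m=2$, let
$$\phi(y)=f(x+y)+f(x-y)-2f(x),\qquad S=\{y:\ x\pm y\in\Omega,\ \phi(y)\le h\}.$$
The function $\phi$ is even, convex and nonnegative. Let $\bar\phi_E$ be its mean over $E$. Since $2f(x)-f_E^+\le f_E^-\le f(x)$, we have $\bar\phi_E/2\le D_E\le\bar\phi_E$. Choose an open centred ellipsoid with $E_0\subset S\subset2dE_0$. A window between $E_0/4$ and $E_0$ has $D_E\le h$, so
$$v_h(x)\gtrsim|S|.\tag{B.1}$$

Let $c_d$ be the ratio of the mean of $|\xi\cdot y|$ over a centred ellipsoid to its supremum; it depends only on $d$. Suppose that $y_0\in E$ and $y_0/a\notin S$ for some $a\ge2/c_d$. A subgradient $\xi$ of $\phi$ at $y_0/a$ satisfies $\xi\cdot y_0/a\ge\phi(y_0/a)>h$, and $\phi(y)\ge|\xi\cdot y|-\xi\cdot y_0/a$. Hence
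$$\bar\phi_E\ge(c_d-1/a)\,\xi\cdot y_0\ge c_dah/2.$$
It follows that $E\subset C(t_E/h)S$. An eligible window with $W_E\le b$ is therefore contained in $CbE_0$. By (B.1) its volume is at least $c|E_0|$, so it contains $cb^{1-d}E_0$. The count now follows from Appendix A.

Let $z=nh^2V=\max\{\lambda,nh^2v_h(x)\}\ge1$. Consider the event that $|\hat f_E^\pm-f_E^\pm|\le t_E$ for all eligible $E$. By (A.1) and the count, its complement has probability at most
$$4\sum_Ee^{-czW_E}\le4e^{-cz/2}\sum_Ee^{-cW_E/2}\lesssim e^{-cz/2}.$$

We work on this event. If $v_h(x)\ge w^d$, the window attaining $v_h(x)$ passes the test, so an eligible window is selected. If $v_h(x)<w^d$, any selected window is eligible by definition. A selected window thus has $D_E\le3h+2t_E$, which gives $D_E\le6h$. By (2.2), $|T_{h,\lambda}(x)-f(x)|\le D_E+t_E\le8h$.

If no window is selected, then $x\in A(h,w)$ and $z=\lambda$. Unless $x\in B(h,w)$, an error above $8h$ then requires $|Z(K_w(x,\cdot))-P_wf(x)|>h$. By (A.1) this has probability at most $2e^{-c\lambda}$. □

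**Proof of Proposition 3.1.** Write $h=h_i$, $\hat k=\hat k_i$ and $\varphi=\varphi_{\hat kk}$. Take the term $k'=k$ in $\operatorname{crit}(\hat k)$ and the term $k'=\hat k$ in $\operatorname{crit}(k)$, and add them. The penalties and the terms in $Z'$ cancel, leaving
$$h\|\varphi\|_1\le\int(\hat f_{\hat k}-\hat f_k)\varphi-4h\|\varphi\|_1\le2\operatorname{crit}(k).$$
Next,
$$\operatorname{crit}(k)\le\int_I(|\hat f_k-f|-h)_++\frac{2\pi_{ik}}{nh}+\sum_{k'\ne k''}\Delta_{k'k''},$$
where
$$\Delta_{k'k''}=\Big[\Big|Z'(\varphi_{k'k''})-\int f\varphi_{k'k''}\Big|-h\|\varphi_{k'k''}\|_1-\frac{\pi_{ik'}+\pi_{ik''}}{nh}\Big]_+.$$

By (A.1), the absolute value exceeds $h\|\varphi_{k'k''}\|_1+t$ with probability at most $2e^{-cnht}$. Thus $\mathbb E'\Delta_{k'k''}\lesssim(nh)^{-1}e^{-c(\pi_{ik'}+\pi_{ik''})}$. A variance bound also gives $\mathbb E'\Delta_{k'k''}\lesssim(\|\varphi_{k'k''}\|_1/n)^{1/2}$.

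Finally, $\{|\hat f_{\hat k}-f|>8h\}\subset\{\varphi\ne0\}\cup\{|\hat f_k-f|>3h\}$. Apply Markov's inequality to the last set and recall that $w_i^d=1/(nh^2)$. □

**Lemma B.1** *For $f\in\mathcal F_m$ with $s<\bar s$, $0<h\le1$ and $w>0$, the sets $A=A(h,w)$ and $B=B(h,w)$ satisfy:*

1. *$|A|\lesssim(w^m/h)^{p_m}$;*
2. *$|B|\lesssim(w^s/h)^p$ if $p<\infty$;*
3. *$|A\cap B|=0$ if $h>Cw^{\alpha_0}$;*
4. *if $\alpha_0<m$, then $|A|\lesssim w^{\gamma(\alpha_0)}(w^{\alpha_0}/h)^\kappa$ for every fixed, sufficiently large $\kappa$;*
5. *if $\alpha_0\ge m$, $w\le1$ and $h>Cw^m\log(2/w)$, then $|A|=0$.*

**Proof.** All statements are trivial when $w$ is bounded away from zero, so let $w$ be small. For $m=1$, points of $A$ satisfy $f(x+2w\mathbf 1)-f(x-2w\mathbf 1)>h$, where $\mathbf 1=(1,\dots,1)$. For $m=2$, by (B.1) and convexity of $S$, they satisfy $\phi(Cwe_j)>h$ for some coordinate vector $e_j$. In both cases
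$$|A|\lesssim\big(\omega_m(f,Cw)_\nu/h\big)^\nu\quad(\nu<\infty),\qquad |A|=0\ \text{ if }\ \omega_m(f,Cw)_\infty\le h.\tag{B.2}$$

*Part 1 for $m=1$.* The integral over $I$ of the nonnegative difference $f(x+2w\mathbf 1)-f(x-2w\mathbf 1)$ is $O(w)$, since $|f|\le1$. Apply Markov's inequality.

*Part 1 for $m=2$.* Extend $f$ by $+\infty$ outside $\Omega$. For $x\in I$ put
$$\partial(x)=\{\xi:\ f(x')\ge f(x)+\xi\cdot(x'-x)-h\ \text{ for all }x'\}.$$
This is a convex body contained in the ball of radius 3. Fix $x\in A$ and write $\xi_0+K\subset\partial(x)\subset\xi_0+dK$.

We claim that $(h/(8d))K^\circ\subset S$. Let $y$ belong to the former set, so that $\xi\cdot y$ varies by at most $h/4$ over $\partial(x)$. Take a subgradient $\xi_1$ of $f$ at $x$, and put $g(t)=f(x+ty)-f(x)-t\xi_1\cdot y\ge0$. If $g(1)>h/2$, convexity gives $g(t)\ge th/2-h$ for all real $t$. By the Hahn–Banach theorem, the corresponding affine minorant of $f$ on the line extends to one on $\mathbb R^d$. Its slope $\xi$ lies in $\partial(x)$ and has $(\xi-\xi_1)\cdot y=h/2$, a contradiction. So $g(1)\le h/2$, and likewise $g(-1)\le h/2$, which proves the claim.

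By (B.1), $w^d>v_h(x)\gtrsim h^d|K^\circ|$. Hence $|K|\gtrsim(h/w)^d$.

Now let $H(\xi)=\{x'\in I:\ \xi\in\partial(x')\}$. Take $\xi\in\xi_0+K/2$, $\eta\in K/2$ and $x'\in H(\xi)$. Adding the inequalities that express $\xi+\eta\in\partial(x)$ and $\xi\in\partial(x')$ gives $\eta\cdot(x'-x)\le2h$. Thus $H(\xi)\subset x+4hK^\circ$, and $|H(\xi)|\le C_1w^d$.

Consider the set of pairs $(x,\xi)$ with $x\in H(\xi)$ and $|H(\xi)|\le C_1w^d$. Integrating first in $x$ shows that its measure is $O(w^d)$. Its section over each $x\in A$ has volume at least $c(h/w)^d$. Therefore $|A|\lesssim(w^2/h)^d$.

*Parts 2, 3 and 5.* Part 2 follows from (A.2) and Markov's inequality. Part 5 follows from (B.2) and Marchaud's inequality.

If $\alpha_0\ge m$, then (A.2) gives $|B|=0$ for $h>Cw^{\alpha_0}$. If $\alpha_0<m$, then $|A|=0$ for such $h$. Indeed, for $\alpha_0=0$ there is no such $h$. For $\alpha_0>m-1$ we use (B.2). For $m=2$ and $\alpha_0=1$ we use that $f$ is uniformly Lipschitz on $[-\frac12,\frac32]^d$. This proves part 3.

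*Part 4.* We have just seen that $|A|=0$ unless $w^{\alpha_0}/h\ge1/C$, so it suffices to find one admissible $\kappa$. If $\gamma(\alpha_0)=p_m(m-\alpha_0)$, use part 1. Otherwise $p<\infty$, $\alpha_0=(s-d/p)_+$ and $\gamma(\alpha_0)=p(s-\alpha_0)$. Take $\kappa\ge p$ so large that $\beta=\alpha_0+\gamma(\alpha_0)/\kappa<m$. Hölder's inequality between $L_p$ and $L_\infty$ gives $\omega_r(f,t)_\kappa\lesssim t^\beta$. The same bound then holds for $\omega_m$, and (B.2) applies. □

For $i\le N$ put $e_k(i)=\mathbb E|\{|T_{h_i,\lambda_{ik}}-f|>8h_i\}|$.

**Lemma B.2** *Let $u<\infty$, $s<\bar s$, and let $\Lambda$ be large. Uniformly over $\mathcal F_m$,*
$$\sum_ih_i^ue_0(i)\lesssim\log n\,(\log n/n)^{u\rho}.$$
*Under (C1) the first factor $\log n$ can be dropped. If in addition $\ell_n=1$, then*
$$\sum_ih_i^ue_{i_*}(i)\lesssim n^{-u\rho},$$
*where $i_*$ is the integer in $[1,N]$ closest to $\theta_*\log_2n$, and $\theta_*=\alpha_*/(2\alpha_*+d)$.*

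**Proof.** Integrate Proposition 2.1 over $I$, splitting according to the integer part of $nh_i^2v_{h_i}(x)$. With $\lambda=\lambda_{ik}$, this gives
$$e_k(i)\lesssim\big|(A\cap B)(h_i,\lambda^{1/d}w_i)\big|+e^{-c\lambda}\sum_{j\ge1}e^{-cj}\big|A(h_i,j^{1/d}w_i)\big|.\tag{B.3}$$

Fix $\kappa>4u$, also large enough for Lemma B.1(4). For $w=(nh^2)^{-1/d}$ let
$$b(h)=\min\{1,(w^m/h)^{p_m},(w^s/h)^p\}\cdot\min\{1,(w^{\alpha_0}/h)^\kappa\},$$
omitting the entry with exponent $p$ if $p=\infty$. By parts 1–3 of Lemma B.1, the first term of (B.3) is $O(\lambda^Cb(h_i))$.

Write $h=n^{-\theta}$ and $h^ub(h)=n^{-\Phi(\theta)}$. The function $\Phi$ is convex, piecewise affine and independent of $n$. It decreases strictly to the left of $\theta_0=\alpha_0/(2\alpha_0+d)$, and
$$\Phi\Big(\frac\alpha{2\alpha+d}\Big)=\frac{u\alpha+\gamma(\alpha)}{2\alpha+d}\qquad(\alpha\ge\alpha_0).$$
So $\min\Phi=u\rho$. To the right of $\theta_0$, its slopes are among $u$, $u-p_m(1+2m/d)$ and $u-p(1+2s/d)$. Under (C1) none of them vanishes, and for some $\eta>0$,
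$$h_i^ub(h_i)\lesssim n^{-u\rho}\,2^{-\eta|i-i_*|}.\tag{B.4}$$

For $k=0$, choose $\Lambda$ so that the second term of (B.3) is $O(n^{-u-1})$. The first term is at most a constant times $b(h_i)$ computed with $n/(\Lambda\log n)$ in place of $n$. Summing $N$ terms, or a geometric series under (C1), proves both claims about $e_0$.

Let $\ell_n=1$ and $k=i_*$. By (B.4), the first terms contribute $O(n^{-u\rho})$. For the second terms we use
$$|A(h,w)|\lesssim w^{\gamma(\alpha_*)}(w^{\alpha_*}/h)^\nu\quad\text{for some }\nu\ge0.$$
This is trivial if $\gamma(\alpha_*)=0$, and it is part 1 of Lemma B.1 if $\gamma(\alpha_*)=p_m(m-\alpha_*)$. In the remaining case $\alpha_*$ is not a breakpoint, so $\alpha_*=\alpha_0$. Since $\ell_n=1$ we have $\alpha_0<m$, and part 4 applies.

Now $h_{i_*}\asymp w_{i_*}^{\alpha_*}$ and $h_{i_*}^uw_{i_*}^{\gamma(\alpha_*)}\asymp n^{-u\rho}$. The second terms therefore contribute at most
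$$Cn^{-u\rho}\sum_i2^{C|i-i_*|}e^{-c(1+|i-i_*|)^2}\lesssim n^{-u\rho}.\qquad\square$$

**Proof of Theorem 4.2.** For $u<1+2/d$, the slopes of $\Phi$ show that $\alpha_*=\max\{m,s\}$, so the rate does not depend on $u$. The case $u=1$ thus follows from a slightly larger $u$, and we assume $u>1$.

By (2.3) it suffices to bound $\sum_ih_i^u\varepsilon_i$, where $\varepsilon_i=\mathbb E|\{|\hat f_{\hat k_i}-f|>8h_i\}|$. Put $e_k(l)=1$ for $l>N$, and
$$\mu_k(i)=\sum_{l\le i+4}2^{i-l}e_k(l).$$
The argument leading to (2.3) gives
$$\mathbb E|\{|\hat f_k-f|>h_i\}|+h_i^{-1}\mathbb E\int_I(|\hat f_k-f|-h_i)_+\lesssim\mu_k(i).$$
Hence $\mathbb E\|\varphi_{kk'}\|_1\lesssim\mu_k(i)+\mu_{k'}(i)$, and Proposition 3.1 yields, for every $k$,
$$\varepsilon_i\lesssim\mu_k(i)+w_i^d\pi_{ik}+\mathbb EQ_i.\tag{B.5}$$
Because $u>1$,
$$\sum_{i\le j}h_i^u\mu_k(i)\lesssim\sum_{l\le j+4}h_l^ue_k(l).\tag{B.6}$$
Below, the *exponent* of level $i$ is the number $\theta$ with $h_i=n^{-\theta}$.

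*Low levels.* Here $Q_i\lesssim N^2e^{-c\log^2n}$ is negligible. If $\ell_n=\log n$, take $k=0$ in (B.5), and use (B.6) and Lemma B.2.

Suppose $\ell_n=1$. We have $h_i^uw_i^d=n^{-\Psi(\theta)}$ with $\Psi(\theta)=u\theta+1-2\theta$. Since $\gamma\le d$, $\Psi\ge\Phi$ on $[\theta_0,\frac12]$. Let $\theta_1=\max\{\theta_0,\ m/(2m+d)\}$. Then $\Psi(\theta_1)>u\rho$, because equality would force $\alpha_*\ge m$ and $\gamma(\alpha_*)=d$. Also $\Psi(\frac12)>u\rho$. So for some $\delta>0$ we have $\Psi\ge u\rho+\delta$ on $[\theta_1-\delta,\frac12]$.

For low levels with exponent in this interval, take $k=i_*$. The penalties contribute $o(n^{-u\rho})$, and (B.6) and Lemma B.2 bound the rest.

Other low levels can exist for large $n$ only if $\theta_1=\theta_0$. Their exponents are then below $\theta_*-\delta$. For these take $k=0$. By (B.3), (B.4) and (B.6), they contribute $O(n^{-u\rho-\eta\delta}\log^Cn+n^{-u-1})$.

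*High levels, $\alpha_0\ge m$.* Let $i$ be high and $l\le i+4$. Lemma B.1(5) with $w=n^{-1/(2m+d)}$ gives $nh_l^2v_{h_l}\gtrsim\log^4n$ almost everywhere. All thresholds are $O(\log^2n)$. Proposition 2.1 therefore gives $e_k(l)\lesssim e^{-c\log^4n}$ for every $k$, and $\varepsilon_i\lesssim\sum_k\mu_k(i)$ is negligible.

*High levels, $\alpha_0<m$.* Now $\ell_n=1$. For exponents $\theta\ge\theta_0$, take $k=i_*$. We have $Q_i\lesssim w_i^d\le b(h_i)$, so
$$\varepsilon_i\lesssim\mu_{i_*}(i)+(1+|i-i_*|)\,b(h_i).$$
By (B.4), (B.6) and Lemma B.2, these levels contribute $O(n^{-u\rho})$.

For $\theta<\theta_0$, take $k=i$, whose penalty is zero. Let $a_l=w_l^{\gamma(\alpha_0)}(w_l^{\alpha_0}/h_l)^\kappa$, so that $a_{l-1}\le2^{-\kappa}a_l$. By (B.3) and Lemma B.1(4), $e_{k'}(l)\lesssim\lambda_{lk'}^Ca_l$ for every $k'$. Since $\lambda_{lk'}\lesssim(1+\pi_{ik'}+|l-i|)^2$, it follows that
$$\mu_{k'}(i)\lesssim(1+\pi_{ik'})^Ca_i.$$
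Bounding each minimum in $Q_i$ by the geometric mean of its entries gives $\mathbb EQ_i\lesssim w_i^{3d/4}a_i^{1/4}$. On these levels $w_i^{\alpha_0}\le h_i$, and $w_i^d\le w_i^{\gamma(\alpha_0)}$. Therefore
$$h_i^u\varepsilon_i\lesssim h_i^u\,w_i^{\gamma(\alpha_0)}\,(w_i^{\alpha_0}/h_i)^{\kappa/4}.$$
As $\kappa>4u$, the right side increases geometrically in $i$. At exponent $\theta_0$ it equals $n^{-\Phi(\theta_0)}\le n^{-u\rho}$. These levels also contribute $O(n^{-u\rho})$. □

**Proof of Theorem 4.1, upper bounds.** Choose a wavelet with $\bar s>s$. For $u<\infty$, apply (2.3), Lemma B.2 and Jensen's inequality.

Let $u=\infty$, so that $\rho=\alpha_0/(2\alpha_0+d)$. There is nothing to prove if $\alpha_0=0$. Otherwise take the estimator for a large finite index $\nu$, and replace it by a nearly closest element $\tilde f$ of a countable $L_\nu(I)$-dense subset of $\mathcal F_m$. On $I$, both $f$ and $\tilde f$ have uniform modulus of smoothness $O(t^{\alpha_0})$. By (A.2),
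$$\mathbb E\|\tilde f-f\|_\infty\lesssim t^{\alpha_0}+t^{-d/\nu}\,\mathbb E\|\tilde f-f\|_\nu.$$

Take $t=(\ell_n/n)^{1/(2\alpha_0+d)}$. For large $\nu$ the minimizer in (4.1) is $\alpha_0$, so the last expectation is $O(t^{\alpha_0+\gamma(\alpha_0)/\nu})$. Since $\nu$ is arbitrarily large, the exponent is $\rho$. Under (C1) we have $p<\infty$, hence $\gamma(\alpha_0)=d$, and the bound is $O(t^{\alpha_0})$. □

For the lower bounds we need a function that is steep enough, or curved enough, to carry bumps without losing its shape.

**Lemma B.3** *Write $\alpha=\alpha_*$ and $\gamma=\gamma(\alpha_*)$, and let $h=w^\alpha$ with $w$ small. There are a smooth function $g$ on $\Omega$ and a family of at least $\max\{2,cw^{\gamma-d}\}$ disjoint balls of radius $cw$ in $I$ with the following properties.*

* *The function $g$ is $O(1)$, and is monotone if $m=1$ and convex if $m=2$.*
* *On the balls, all first partial derivatives ($m=1$) or all eigenvalues of the Hessian ($m=2$) of $g$ are at least $chw^{-m}$.*
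* *The Besov seminorm of $g$ is $O(\log(1/w))$, and is $O(1)$ under (C2).*

**Proof.** By the definitions of $\gamma$ and $\alpha_0$,
$$hw^{\gamma/p-s}\le1,\qquad hw^{d/p-s}\le1,\qquad hw^{1-m}\le1.\tag{B.7}$$
If $\alpha\ge m$, take $g=g_0$, where $g_0=\sum_jx_j$ for $m=1$ and $g_0=|x|^2$ for $m=2$. The balls can then be placed anywhere in $I$. Assume from now on that $\alpha<m$, and use a modulus of order $r>\max\{s,d+1\}$.

*A seminorm estimate.* Let $\delta(x)=R+\operatorname{dist}(x,\Sigma)$ for a set $\Sigma$ and $R\le1$. Suppose that the $t$-neighbourhood of $\Sigma$ in $\Omega$ has volume $O(V(t))$, where $V(2t)\le2^dV(t)$. Suppose also that $|D^jg|\lesssim a\delta^{m-1-j}$ for $j=m-1$ and $j=r$. Then differences of order $r$ with step at most $t$ are bounded at $x$ by
$$Cat^{m-1}\big(t/(t+\delta(x))\big)^{r-m+1}.$$
Integration over dyadic shells around $\Sigma$ gives
$$t^{-s}\omega_r(g,t)_p\lesssim a\,t^{m-1-s}V(t)^{1/p}\qquad(R\le t\le1).\tag{B.8}$$
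For $t<R$ it gives the bound at $R$ multiplied by $(t/R)^{r-s}$.

In each case below, the right side of (B.8) is bounded by a sum of power functions of $t$ that are $O(1)$ on $[R,1]$. This makes the seminorm $O(\log(1/w))$. It is $O(1)$ if $q=\infty$ or if none of these powers is constant.

Let $x_0$ be the centre of $I$. Let $S_0$ be a smooth nondecreasing function on $\mathbb R$ whose derivative is positive on $(-1,1)$ and zero elsewhere.

*Case 1: $m=2$ and $\alpha=\alpha_0$, with $p<\infty$ or $\alpha_0=1$.* Here $\gamma=d$. Take
$$g=a(R^2+|x-x_0|^2)^{1/2},\qquad a=h/w,\quad R=w.$$
Its Hessian is at least $ca/R$ on $|x-x_0|\le R$. With $\Sigma=\{x_0\}$, the bound (B.8) is $at^{1+d/p-s}$. By (B.7) this is at most 1 at both ends of $[R,1]$. It is constant only if $s=1+d/p$, in which case $\alpha=1$.

*Case 2: $\alpha>\alpha_0$ and $p<p_m$.* Then $m=2$ and $\gamma=d(2-\alpha)=p(s-\alpha)$. Hence $p(s-1)=d-(d-p)(\alpha-1)<d$. Take the same function with $a=1$ and $R=w^2/h$. The region $|x-x_0|\le R/2$ holds at least $c(R/w)^d=cw^{\gamma-d}$ balls. The bound (B.8) is the positive power $t^{1+d/p-s}$.

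*Case 3: $m=1$, $\alpha=\alpha_0$ and $p<\infty$.* Here $1\le\gamma\le d$. Choose $R_1\in[w,1]$ with $R_1^{d-1}w=w^\gamma$. Let $z=\mathbf 1\cdot(x-x_0)$, and let $y$ be the projection of $x-x_0$ orthogonal to $\mathbf 1$. Take a smooth $\zeta$ that vanishes on $(-\infty,0]$, with $0\le\zeta'\le\frac12$ and $\zeta'=\frac12$ on $[1,\infty)$. Put
$$W=w+w\,\zeta\big((|y|-R_1)/w\big),\qquad g=hS_0(z/W).$$
Since $|\partial_jW|\le\frac12$, we have $\partial_jg\ge hS_0'(z/W)/(2W)\ge0$. The balls are placed along the disc $\Sigma=\{z=0,\ |y|\le R_1\}$.

The derivatives of $g$ vanish unless $|z|\le W$. There $W\asymp\delta$, with $R=w$, and $|D^jW|\lesssim W^{1-j}$. So (B.8) applies with $a=h$ and $V(t)=t(R_1+t)^{d-1}$, and gives
$$hR_1^{(d-1)/p}\,t^{1/p-s}+h\,t^{d/p-s}.$$
By (B.7), both terms are at most 1 at $t=w$ and at $t=1$. One of them is constant only if $s\in\{1/p,d/p\}$, in which case $\alpha=0$.

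*Case 4: either $\alpha>\alpha_0$ and $p>p_m$, or $p=\infty$ and $\alpha=\alpha_0=s>m-1$.* Here $\gamma=p_m(m-\alpha)$ and $s>m-1+p_m/p$. For finite $p$, the inequality follows from $p(s-m+1)=p_m+(p-p_m)(\alpha-m+1)$. Let $a=hw^{1-m}$, so that $a\to0$ and $w/a\to0$.

For $m=1$, put $z=\mathbf 1\cdot x$ and $F(z)=S_0(z/w)$. For $m=2$, put $z=x$ and $F(z)=(w^2+|z|^2)^{1/2}$. Let $\chi$ be smooth, equal to 1 for $|z|\le\frac18$ and to 0 for $|z|\ge\frac14$. Take
$$g=C_1g_0+a\sum_{k\in\mathbb Z^{p_m}}F(z-ak)\,\chi\big((z-ak)/a\big).$$
Each summand has the required shape where its cutoff equals 1, and has bounded derivatives of order $m$ elsewhere. So $g$ has the required shape when $C_1$ is large.

The regions $|z-ak|\le w/2$ hold at least $cw^{-d}(w/a)^{p_m}=cw^{\gamma-d}$ balls. On them the derivatives or eigenvalues are at least $ca/w=chw^{-m}$. Apply (B.8) to the sum, with $R=w$, $\Sigma=\{z\in a\mathbb Z^{p_m}\}$ and $V(t)=(t/a)^{p_m}$. The bound is a negative power of $t$, and it equals $hw^{\gamma/p-s}\le1$ at $t=w$.

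A breakpoint of $\gamma$ below $m$ is a crossing of its two lines, which requires $p\ne p_m$. The four cases are therefore exhaustive. □

**Proof of Theorem 4.1, lower bounds.** If (C1) fails, replace $\ell_n$ by 1 in what follows. Let $w=(\ell_n/n)^{1/(2\alpha+d)}$, with the notation of Lemma B.3. Form $M\asymp w^{\gamma-d}$ groups of $G$ balls each. If $\ell_n=1$, take $G=2$. If $\ell_n=\log n$, then $\alpha\ge m$ and $\gamma>0$; the balls may be placed anywhere, and we take $G\asymp w^{-\gamma}$.

Let $x_{j,1},\dots,x_{j,G}$ be the centres in group $j$. Let $\psi\ne0$ be smooth with small support. For $\tau\in\{1,\dots,G\}^M$ put
$$f_\tau=c_1\Big(g+c_2h\sum_{j=1}^M\psi\big((\cdot-x_{j,\tau_j})/w\big)\Big).$$
For small $c_2$ these functions have the required shape. The perturbation has modulus $O(hw^{\gamma/p}\min\{1,(t/w)^r\})$, so its Besov seminorm is bounded by (B.7). Under (C2), all $f_\tau$ therefore belong to $\mathcal F_m$ when $c_1$ is small.

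Changing one coordinate of $\tau$ gives Kullback divergence at most $Cc_1^2nh^2w^d=Cc_1^2\ell_n\le c_0\log G$. Given an estimator $\tilde f$, estimate each $\tau_j$ by the nearest alternative in $L_u$ on the balls of group $j$. If $H$ coordinates are wrong, then
$$\|\tilde f-f_\tau\|_u\gtrsim h(Mw^d)^{1/u}\,H/M.$$
By the testing bound of Appendix A,
$$R_n(\mathcal F_m)\gtrsim hw^{\gamma/u}=(\ell_n/n)^\rho.$$
If (C2) fails, divide all $f_\tau$ by $\log n$. This loses only a logarithm. □

**Proof of Corollary 4.3.** The rates (4.2) follow in our model from the preceding arguments. Use no windows, so that $v_h=0$ and $A=I$. Delete the shape entry from $\gamma$ and $b$, and put $\alpha_0=(s-d/p)_+$. For the upper bound use $\hat f_{i_*}$ in the first line of (4.2) and $\hat f_0$ in the second, with the same interpolation when $u=\infty$. For the lower bound take $g=0$, with $G=2$ and $G\asymp w^{-\gamma}$ respectively.

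The unconstrained exponent $\rho^\circ$ is thus the minimum of the ratio (4.1) with these changes. It is attained only at $\alpha^\circ$, and it is positive by assumption. The constrained ratio is at least as large, is minimized over a range that is no larger, and agrees with the unconstrained ratio for $\alpha\ge m$.

If $\alpha^\circ\ge m$, the exponents and the logarithmic factors therefore agree. Let $\alpha^\circ<m$. In the first line of (4.2), $u$ is finite, and at $\alpha^\circ$ the constrained ratio is either strictly larger or not admissible. So $\rho>\rho^\circ$. In the second line, $\rho\ge\rho^\circ$ and $\ell_n=1$, while the unconstrained rate carries the factor $(\log n)^{\rho^\circ}$. In both cases the ratio of the risks tends to zero. □
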